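# Convergence Rates of Edge-based Synchronization over Signed Digraphs with Arbitrary or Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast first-order agents synchronize under the linear agreement protocol on a fixed signed digraph with $N$ nodes and any number of leader groups. Sekercioglu, Fontan, and Dimarogonas proved that the edge synchronization errors are exponentially stable on unweighted, digon sign-symmetric digraphs, without estimating the rate in terms of the graph. For arbitrary weights and signs, we show that the rate lies between $1/(12N\tau)$ and $16N/\tau$, where $\tau$ measures how long a random walk can stay in structurally balanced subgraphs. Both bounds are sharp up to constants. We then fix any unweighted digraph and draw its signs uniformly at random. With independent signs, the rate is at least $\delta/(10^4N^2)$ with probability at least $1-\delta$, although particular sign patterns can be exponentially slow. With digon sign-symmetric signs, it is at least $N^{-(1/4+o(1))\log_2N}$ with probability tending to one. Over the class of all unweighted digraphs, neither the order $N^{-2}$ nor the constant $1/4$ can be improved.

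**Index Terms.** Signed networks, edge-based synchronization, convergence rate, structural balance, random signs.

## I. Introduction

When agents cooperate with some neighbors and compete with others, their final configuration depends on the leaders of the network and on its structural balance. A strongly connected network reaches bipartite consensus if it is balanced, and converges to zero otherwise [1]. Weaker connectivity leads to interval bipartite consensus [2] or, with several leader groups, to bipartite containment [3].

Sekercioglu, Fontan, and Dimarogonas [4] treat these behaviors together in edge coordinates. Their main result [4, Theorem 3] concerns unweighted, digon sign-symmetric digraphs. It states that the synchronization errors are globally exponentially stable, and it classifies the limits. The Lyapunov function comes from a matrix equation studied in [5], and the theorem does not say how the rate depends on the graph. This dependence matters on digraphs, where even cooperative unweighted networks can need a time exponential in their size. A related effect is that the stationary probabilities of a directed random walk can differ by a factorial ratio [6].

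In this paper, we strengthen [4, Theorem 3] in three ways.

1. For arbitrary real weights, without sign symmetry or connectivity assumptions, we give an explicit exponential estimate. We determine the rate, up to a factor of order $N$ on each side, by a *trapping time* $\tau$ of balanced subgraphs (Theorem 1).
2. On every unweighted digraph, all but a fraction $\delta$ of the sign patterns give a rate of order at least $\delta/N^2$. The exponent $2$ is optimal (Theorem 2).
3. On every unweighted digraph, all but a vanishing fraction of the digon sign-symmetric patterns, which are those allowed in [4], give a rate of at least $N^{-(1/4+o(1))\log_2N}$. The constant $1/4$ is optimal (Theorem 3).

Thus, digon sign symmetry is not needed for stability, but it can make typical convergence superpolynomially slow.

Conditions for exponential convergence on time-varying signed digraphs are given in [7]. Cheeger inequalities relate the spectrum to approximate balance on *undirected* signed graphs [8]. For *unsigned* chains, [9] compares the spectral gap with edge expansion, with a loss linear in the dimension, and [10], [11] compare mixing times with hitting times of large sets. These are the closest precedents of Theorem 1. Random signs on undirected regular graphs are studied in [12]. In contrast, Theorems 2 and 3 need no reversibility, regularity, or degree bound. We are not aware of earlier rate bounds for random signs in this generality.

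Our proofs represent the solution by a random walk that carries a sign, which is the lifting of [13] in probabilistic form. Oscillating modes are handled by a resolvent version of the polygon argument of Dmitriev and Dynkin [14] (see also [15]). The upper bound on the rate adapts a trace estimate of Seneta [16]. For random signs, the difficulty is that exponentially many subgraphs might trap the walk. We reduce them to $N$ events, one per node, whose probabilities can be estimated.

## II. Preliminaries

*Notation:* $\|\cdot\|$ is the maximum norm of a real or complex vector, or the induced matrix norm. Vector inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $\mathrm i$ is the imaginary unit. A maximum over an empty set is zero.

A signed digraph $\mathcal G_s$ has nodes $1,\dots,N$ and a real adjacency matrix $[a_{ij}]$ with zero diagonal. If $a_{ij}\ne0$, then $(j,i)$ is an edge. We call it an *input* of $i$, and we say that $i$ *listens to* $j$. We assume throughout that there is at least one edge, so $N\ge2$.

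The digraph is *unweighted* if $a_{ij}\in\{0,\pm1\}$. A *digon* is a pair of opposite edges, and $\mathcal G_s$ is *digon sign-symmetric* if $a_{ij}a_{ji}\ge0$ for all $i,j$. With $d_i=\sum_j|a_{ij}|$, the signed Laplacian is $L_s=\operatorname{diag}(d_i)-[a_{ij}]$.

A *subgraph* consists of a nonempty set of nodes and some of the edges between them. It is *structurally balanced* (SB) if it has a *gauge*, that is, signs $s_i\in\{\pm1\}$ with $s_ia_{ij}s_j>0$ on each of its edges. Otherwise, it is *structurally unbalanced* (SUB).

A *leader group* is a strongly connected component (SCC) with no input from outside. It is either a root node or a rooted SCC. A *balanced group* is an SB leader group, and this includes root nodes. Let $\mathcal B$ be the union of the balanced groups and $\mathcal R$ the set of remaining nodes. The vectors vanishing on $\mathcal B$ form an invariant subspace, on which $L_s$ acts as its principal submatrix $L_{\mathcal R}$.

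The column of the incidence matrix $E_s$ associated with $(j,i)$ has $1$ in row $i$ and $-\operatorname{sign}(a_{ij})$ in row $j$. The corresponding column of the weighted in-incidence matrix $E_{s\odot}$ has $|a_{ij}|$ in row $i$. All other entries are zero. Then
$$L_s=E_{s\odot}E_s^\top,\qquad L_{e_s}:=E_s^\top E_{s\odot},$$
where $L_{e_s}$ is the signed edge Laplacian. In the unweighted case, these are the matrices of [4], up to the signs of the edge coordinates.

The *walk* $X_t$ is the continuous-time Markov chain that jumps from $i$ to $j$ at rate $|a_{ij}|$, thereby *crossing* the edge $(j,i)$. Its law $\mathbb P_i$, for $X_0=i$, does not depend on the signs. We write $H_U$ for the hitting time of a node or set $U$, and $\sigma_t$ for the product of the signs crossed by time $t$. The backward equation of the chain $(X_t,\sigma_t)$ gives
$$(e^{-tL_s}x)_i=\mathbb E_i[\sigma_t\,x_{X_t}],\qquad\text{hence}\qquad\|e^{-tL_s}\|\le1.\tag{1}$$

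## III. Model and Problem Formulation

Each agent has a state $x_i\in\mathbb R$ and obeys
$$\dot x_i=-k_1\sum_j|a_{ij}|\,[x_i-\operatorname{sign}(a_{ij})x_j],\qquad k_1>0.\tag{2}$$
Thus $\dot x=-k_1L_sx$, and the edge state $e=E_s^\top x$ satisfies $\dot e=-k_1L_{e_s}e$.

By Geršgorin's theorem, the nonzero eigenvalues of $L_s$ have positive real parts. By (1), the zero eigenvalue, if present, is semisimple. Hence $e^{-tL_s}$ converges to the projector $\Pi$ onto the kernel of $L_s$ along its range $\mathcal Z$. We write $x^*=\Pi x(0)$ for the limit of a solution.

As in [4], the synchronization error is $\bar e=(I-\Pi_e)e$, where $\Pi_e$ is the spectral projector of $L_{e_s}$ at zero. From $L_{e_s}E_s^\top=E_s^\top L_s$ we get $\Pi_eE_s^\top=E_s^\top\Pi$. Therefore,
$$\bar e=E_s^\top(x-x^*),\qquad x-x^*\in\mathcal Z,\qquad\dot{\bar e}=-k_1L_{e_s}\bar e.\tag{3}$$
Every vector in the range of $I-\Pi_e$ arises in this way, because that range lies in the range of $E_s^\top$.

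The two Laplacians have the same nonzero eigenvalues. The *rate* $\lambda$ is the smallest real part of these eigenvalues, so the slowest error mode has decay exponent $k_1\lambda$. Our goal is to estimate $\lambda$ and $\bar e(t)$, first for a given signed digraph, and then for most sign patterns on a given topology.

## IV. Signed Laplacians and Balanced Subgraphs

### A. The trapping time

Let $W$ be a subgraph. A walk started in $W$ *leaves* $W$ at the first time $T_W$ at which it crosses an edge not in $W$, even if it lands on a node of $W$.

We call $W$ *leaky* if it contains no leader group together with all the edges of that group. In particular, a leaky subgraph contains no root node. Leakiness does not depend on the signs, and it passes to subgraphs. The walk eventually enters a leader group and crosses all of its edges, so $T_W$ is almost surely finite when $W$ is leaky.

For leaky $W$, let $K_W$ be the matrix indexed by its nodes, with diagonal entries $d_i$, entries $-|a_{ij}|$ for the edges $(j,i)$ of $W$, and zeros elsewhere. Then $g_W(i,j):=(K_W^{-1})_{ij}\ge0$ is the expected time spent at $j$ before $T_W$, starting from $i$. We set
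$$h(W)=\max_i\mathbb E_iT_W=\|K_W^{-1}\|.$$
A set of nodes is identified with the subgraph that it induces.

**Definition 1.** Let
$$\tau_{\mathcal R}=\max\{h(W):W\text{ is an SB subgraph with nodes in }\mathcal R\},$$
and, for each balanced group $C$, let
$$\tau_C=\max_{\emptyset\ne A\subsetneq C}\min\{h(A),h(C\setminus A)\}.$$
The *trapping time* of $\mathcal G_s$ is $\tau=\max\{\tau_{\mathcal R},\max_C\tau_C\}$.

All subgraphs in Definition 1 are SB and leaky. Consequently,
$$0<\tau\le\hat\tau:=\max\{h(W):W\text{ is SB and leaky}\}<\infty.\tag{4}$$

Given a leaky $W$ and a reference node $j$ of $W$, define the escape probabilities $\psi_k=\mathbb P_k(T_W\le H_j)$, so that $\psi_j=0$. For an input $(k,i)$ of a node $i$ of $W$, put $\psi(k,i)=\psi_k$ if this edge is in $W$, and $\psi(k,i)=1$ otherwise. Finally, put $\Psi_i=\sum_k|a_{ik}|\psi(k,i)$. The following facts are standard.

**Lemma 1.** Let $W$ be leaky, with $n$ nodes.

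(i) If $K_Wy\le c\mathbf 1$ and $c\ge0$, then $y\le c\,h(W)\mathbf 1$.

(ii) If $\mathbb E_iT_W=h(W)$, then $\mathbb P_i(T_W\le t)\le t/h(W)$.

(iii) $h(W)\le n\max_jg_W(j,j)$.

(iv) With reference node $j$, we have $\Psi_i=d_i\psi_i$ for $i\ne j$, and $\Psi_j=1/g_W(j,j)$. Moreover, $\mathbb P_j(T_W\le t)\le t/g_W(j,j)$.

*Proof:* **(i)** Multiply by the nonnegative matrix $K_W^{-1}$.

**(ii)** The Markov property gives $h(W)\le t+\mathbb P_i(T_W>t)h(W)$.

**(iii)** Stopping at $H_j$ gives $g_W(i,j)\le g_W(j,j)$. Now sum over $j$.

**(iv)** The first identity follows by conditioning on the first jump. While the walk is at $j$, excursions that leave $W$ start at rate $\Psi_j$. So the total time at $j$ before $T_W$ is exponential with parameter $\Psi_j$. This time is at most $T_W$, which gives the last claim. ∎

### B. Spectral properties of signed Laplacians

We first show that $\tau$ bounds the inverse of $L_s$ on $\mathcal Z$.

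**Lemma 2.** The matrix $L_{\mathcal R}$ is nonsingular, and every $z\in\mathcal Z$ satisfies
$$\|z\|\le3\tau\|L_sz\|,\qquad\|z\|\le N\|E_s^\top z\|.\tag{5}$$

*Proof:* Take any $z\in\mathbb R^N$ and $0\le\theta<\|z\|$. Let $W_\theta$ consist of the nodes with $|z_i|>\theta$ and the edges between them with $z_ia_{ij}z_j>0$. It is SB, with gauge $\operatorname{sign}(z_i)$. For an input $(j,i)$ of a node of $W_\theta$,
$$\operatorname{sign}(z_i)\,[z_i-\operatorname{sign}(a_{ij})z_j]\ \begin{cases}=|z_i|-|z_j|&\text{if }(j,i)\text{ is in }W_\theta,\\ \ge|z_i|-\theta&\text{otherwise.}\end{cases}\tag{6}$$

Choose $\theta=\max_{i\in\mathcal B}|z_i|$. If $\theta<\|z\|$, then $W_\theta$ lies in $\mathcal R$, and (6) gives $K_{W_\theta}y\le\|L_sz\|\mathbf 1$ for $y_i=|z_i|-\theta$. By Lemma 1(i), in all cases,
$$\|z\|\le\max_{i\in\mathcal B}|z_i|+\tau_{\mathcal R}\|L_sz\|.\tag{7}$$
Applied to vectors vanishing on $\mathcal B$, this shows that $L_{\mathcal R}$ is nonsingular.

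Now let $z\in\mathcal Z$. Let $C$ be a balanced group with gauge $s$, and put $\xi_i=s_iz_i$ on $C$. The flow acts on $\xi$ by stochastic matrices and drives it to zero. Hence,
$$\min_C\xi_i\le0\le\max_C\xi_i.\tag{8}$$
Write $[\min_C\xi_i,\max_C\xi_i]=[c-r,c+r]$. If $r>0$, put $A=\{i\in C:\xi_i>c\}$. Since $\xi_j-c\le0$ on $C\setminus A$, we have $K_A(\xi-c\mathbf 1)|_A\le\|L_sz\|\mathbf 1$. Thus $r\le h(A)\|L_sz\|$.

The same argument for $c\mathbf 1-\xi$ gives $r\le h(C\setminus A)\|L_sz\|$. By (8), $|z_i|\le2r\le2\tau\|L_sz\|$ on $C$. Together with (7), this proves the first inequality.

By (8), each $W_\theta$ is leaky, so one of its nodes has an input outside $W_\theta$. By (6), that node satisfies $0<|z_i|-\theta\le\|E_s^\top z\|$. Hence consecutive elements of the set $\{0,|z_1|,\dots,|z_N|\}$ differ by at most $\|E_s^\top z\|$. This proves the second inequality. ∎

The next estimate controls oscillating modes, independently of the weights.

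**Lemma 3.** For all $\omega\in\mathbb R$ and $z\in\mathbb C^N$,
$$|\omega|\,\|z\|\le3N\|(L_s-\mathrm i\omega I)z\|.$$

*Proof:* We may assume $\omega>0$ and $\|z\|=1$. Put $v=(L_s-\mathrm i\omega I)z$ and $\rho=\|v\|/\omega$. We may also assume $\pi\rho<1$, since otherwise the claim holds.

The function $y(t)=\operatorname{Re}(e^{-\mathrm i\omega t}z)$ solves $\dot y=-L_sy+\operatorname{Re}(e^{-\mathrm i\omega t}v)$. By (1) and variation of constants, $\varphi(\theta)=\|\operatorname{Re}(e^{-\mathrm i\theta}z)\|$ satisfies
$$\varphi(\theta')\le\varphi(\theta)+\rho(\theta'-\theta)\qquad\text{for }\theta'\ge\theta.$$
Since $\varphi$ has period $\pi$ and maximum $1$, it follows that $\varphi\ge1-\pi\rho$.

Moreover, $\varphi$ is the support function of the convex hull of the points $\pm z_k$ in the plane. So the circle splits into at most $2N$ arcs, on each of which $\varphi''=-\varphi$. On an arc starting at $\theta_0$,
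$$\varphi'(\theta)\le\rho-(1-\pi\rho)(\theta-\theta_0).$$
The squared lengths of the arcs sum to at least $2\pi^2/N$. Integration over the circle gives $0\le2\pi\rho-(1-\pi\rho)\pi^2/N$. Hence $\rho\ge\pi/(2N+\pi^2)\ge1/(3N)$. ∎

Conversely, a long trapping time forces slow convergence.

**Lemma 4.** We have $\lambda\le16N/\tau$. Moreover, some solution of (2) satisfies $\|x(t)-x^*\|\ge\frac14\|x(0)-x^*\|>0$ for $0\le k_1t\le\tau/4$.

*Proof:* Rescale time so that $k_1=1$.

*Case 1: $\tau=\tau_{\mathcal R}$.* Let $W$ attain this maximum, and let $x(0)$ be its gauge, extended by zero. Then $x(t)$ vanishes on $\mathcal B$, and $x^*=0$ because $L_{\mathcal R}$ is nonsingular. By (1) and Lemma 1(ii), some node $i$ satisfies $x_i(0)x_i(t)\ge1-2t/\tau$ for all $t\ge0$. This gives the second claim.

The vector $z=\int_0^{\tau/2}x(t)\,dt$ has $\|z\|\ge\tau/4$ and $\|L_sz\|=\|x(0)-x(\tau/2)\|\le2$. Hence $Y=L_{\mathcal R}^{-1}$ satisfies $\|Y\|\ge\tau/8$.

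Since $Y=\int_0^\infty e^{-tL_{\mathcal R}}dt$, the strong Markov property gives $Y_{ij}=\mathbb E_i[\sigma_{H_j};H_j<\infty]\,Y_{jj}$. So $|Y_{ij}|\le|Y_{jj}|$. The identity $d_jY_{jj}-\sum_{k\in\mathcal R}a_{jk}Y_{kj}=1$ then forces $Y_{jj}>0$. Therefore,
$$\tau/8\le\|Y\|\le\operatorname{tr}Y\le N/\lambda.$$

*Case 2: $\tau=\tau_C$.* After a gauge change, all edges of $C$ are positive. Let $L_C$ be its Laplacian, $p$ its stationary distribution, and $A$ a set attaining $\tau_C$. Take $x(0)$ equal to $1$ on $A$, to $-1$ on $C\setminus A$, and to $0$ elsewhere.

Lemma 1(ii) gives nodes $i,i'\in C$ with $x_i(t)-x_{i'}(t)\ge2(1-2t/\tau)$. The second claim follows, since $x^*$ is constant on $C$ and $\|x(0)-x^*\|\le2$.

Let $z$ be the restriction of $\int_0^{\tau/2}x(t)\,dt$ to $C$. Then $z_i-z_{i'}\ge\tau/2$ and $\|L_Cz\|\le2$. The matrix $Y=\int_0^\infty(e^{-tL_C}-\mathbf 1p^\top)\,dt$ satisfies $YL_Cz=z-\mathbf 1p^\top z$, so again $\|Y\|\ge\tau/8$.

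For an irreducible chain, $Y\mathbf 1=0$, $p^\top Y=0$, and $Y_{jj}-Y_{ij}=p_j\mathbb E_iH_j$ [17, Ch. 2]. Thus $\max\{Y_{ij},0\}\le Y_{jj}$. As the rows of $Y$ sum to zero, $\|Y\|\le2\operatorname{tr}Y\le2N/\lambda$. ∎

### C. On balanced subgraphs of unweighted digraphs

We now fix an unweighted digraph and consider two ways of drawing its signs.

- In the *independent model*, the edges receive independent uniform signs.
- In the *symmetric model*, the adjacent pairs of nodes receive independent uniform signs, and both edges of a digon carry the sign of their pair.

The second model is the uniform distribution on digon sign-symmetric patterns. The two models coincide if there are no digons. We write $\Pr$ for probability over the signs.

For a node $j$, let $\Gamma_j$ be the maximum of $g_W(j,j)$ over all SB leaky subgraphs $W$ containing $j$.

**Lemma 5.** In the independent model, $\Pr(\Gamma_j>\gamma)\le8/\gamma$ for every node $j$ and every $\gamma>0$.

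*Proof:* We may assume $\gamma\ge4$. List the nodes of the SCC $C$ of $j$ as $v_1=j,v_2,\dots,v_n$, so that for $l\ge2$ some earlier node listens to $v_l$. Put $D_l=\prod_{k=2}^ld_{v_k}$, with $D_1=1$. Let $m\le n$ be the largest index with $D_m\le\gamma/4$. These choices do not depend on the signs.

Suppose that $W$ is SB and leaky, with $g_W(j,j)>\gamma$, and take $j$ as reference node. We claim that $v_l$ is a node of $W$ and
$$\Psi_{v_l}<D_l/\gamma\qquad\text{for }l\le\min\{m+1,n\}.\tag{9}$$
For $l=1$, this is Lemma 1(iv). For $l\ge2$, let $i$ be an earlier node that listens to $v_l$. By induction, $\psi(v_l,i)\le\Psi_i<D_{l-1}/\gamma\le1/4$. So the edge $(v_l,i)$ is in $W$, and $\Psi_{v_l}=d_{v_l}\psi(v_l,i)<D_l/\gamma$. This proves (9).

An input of a node of $C$ has $\psi=1$ if it is not in $W$. The same holds if it comes from outside $C$, because the walk then never returns to $j$. If $m=n$, then (9) would make $C$ a leader group contained in $W$ with all its edges, which is impossible. So in that case $\Gamma_j\le\gamma$ for all signs.

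Assume now that $m<n$, and put $U=\{v_1,\dots,v_{m+1}\}$. For $s\in\{\pm1\}^U$ with $s_j=1$, define
$$\phi^s_k=\mathbb E_k[\sigma_{H_U}s_{X_{H_U}};H_U<\infty]\in[-1,1].$$
These numbers depend only on $s$ and on the signs of the inputs of nodes outside $U$.

Let $s$ be the restriction of a gauge of $W$, normalized by $s_j=1$, and let $(k,i)$ be an input of $i\in U$. A walk that first crosses this edge reaches $j$ without leaving $W$ with probability $1-\psi(k,i)$. On that event, the product of the signs crossed up to its next arrival in $U$, at a node $i'$, equals $s_is_{i'}$. Hence $s_ia_{ik}\phi^s_k\ge1-2\psi(k,i)$. By (9), we obtain:

- $s_ia_{ik}\phi_k^s>0$ for every input $(k,i)$ of each node $i=v_1,\dots,v_m$;
- $\sum_ks_ia_{ik}\phi^s_k>d_i/2$ for $i=v_{m+1}$.

These conditions no longer involve $W$. Fix $s$, and condition on the signs of the inputs of nodes outside $U$. The first condition has probability at most $\prod_{l\le m}2^{-d_{v_l}}$. The second is independent of the first. Its sum is symmetric with variance at most $d_{v_{m+1}}$, so by Chebyshev's inequality it has probability at most $2/d_{v_{m+1}}$.

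There are $2^m$ choices of $s$, and $2^{d-1}\ge d$ for all integers $d\ge1$. Therefore,
$$\Pr(\Gamma_j>\gamma)\le\frac{2}{d_{v_{m+1}}}\prod_{l\le m}2^{1-d_{v_l}}\le\frac2{D_{m+1}}<\frac8\gamma.\qquad∎$$

For the symmetric model, let $\beta(W)$ be the cycle rank of the simple undirected graph underlying $W$. This is its number of edges, minus its number of nodes, plus its number of components. The signs on a spanning forest determine a gauge, which every other pair must match. Hence,
$$\Pr(W\text{ is SB})=2^{-\beta(W)}.\tag{10}$$

**Lemma 6.** In an unweighted digraph, a leaky subgraph $W$ with $n$ nodes satisfies $h(W)\le n^{\beta(W)+2}$.

*Proof:* By Lemma 1(iii), it suffices to show that $g_W(j,j)\le n^{\beta(W)+1}$. Replacing $W$ by its SCC containing $j$ preserves $g_W(j,j)$ and increases neither $n$ nor $\beta=\beta(W)$. So assume that $W$ is strongly connected.

Some node $r$ of $W$ has an input outside $W$. Suppressing all other exits can only increase $g_W(j,j)$. Thus $g_W(j,j)\le(K^{-1})_{jj}$, where $K$ is the unsigned Laplacian of $W$ with $1$ added to its entry $(r,r)$.

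By the directed matrix-tree theorem [18], $\det K$ counts the directed spanning trees rooted at $r$, so $\det K\ge1$. The $(j,j)$ cofactor counts the directed spanning trees rooted at $j$ and, if $r\ne j$, the directed spanning forests with roots $j$ and $r$.

Each such object is determined by its underlying undirected forest. That forest is a spanning tree with at most one edge deleted. There are at most $\binom{n-1+\beta}{\beta}\le n^\beta$ undirected spanning trees, so the cofactor is at most $n^{\beta+1}$. ∎

Our slow examples use the following graph. For integers $\beta\ge1$ and $\ell\ge2$, the *$(\beta,\ell)$-ladder* has nodes $0,1,\dots,\beta\ell$. Consecutive nodes listen to each other, and the nodes $\ell,2\ell,\dots,\beta\ell$ also listen to node $0$. Its cycle rank is $\beta$. It is attached to the network by letting node $\beta\ell$ listen to a root node.

**Lemma 7.** If an unweighted signed digraph contains an SB $(\beta,\ell)$-ladder attached in this way, with no other inputs, then $\lambda\le\ell^{-\beta}$.

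*Proof:* Let $W$ be the ladder, with reference node $0$. By Lemma 1(iv), $1/g_W(0,0)=\psi_1$, and $\psi_k$ is affine in $k$ on each segment $[(m-1)\ell,m\ell]$.

At the node $m\ell$, with $m<\beta$, the slope increases by $\psi_{m\ell}$, which is at least $\ell$ times the preceding slope. The first slope is $\psi_1$. Hence $1\ge\psi_{\beta\ell}\ge\ell^\beta\psi_1$.

The Perron root of the nonnegative matrix $K_W^{-1}$ is therefore at least $g_W(0,0)\ge\ell^\beta$. So $K_W$ has an eigenvalue in $(0,\ell^{-\beta}]$. The ladder is an SCC, and its diagonal block in $L_s$ is similar to $K_W$ through the gauge. Thus this is also an eigenvalue of $L_s$. ∎

## V. Exponential Stability

We begin with the result for arbitrary weights and signs.

**Theorem 1.** Consider the system (2) on any signed digraph with $N$ nodes, at least one edge, and trapping time $\tau$.

(i) The set $\{\bar e=0\}$ is globally exponentially stable. Every solution satisfies, for $t\ge0$,
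$$\|x(t)-x^*\|\le4N\exp\Big(-\frac{k_1t}{24N\tau}\Big)\|x(0)-x^*\|,\tag{11}$$
$$\|\bar e(t)\|\le8N^2\exp\Big(-\frac{k_1t}{24N\tau}\Big)\|\bar e(0)\|.\tag{12}$$

(ii) The rate satisfies
$$\frac1{12N\tau}\le\lambda\le\frac{16N}\tau.\tag{13}$$
For every $N\ge3$, each bound is attained up to an absolute constant by an unweighted digraph that has a directed spanning tree and no digons.

(iii) Some nonconstant solution keeps at least a quarter of its initial distance from $x^*$ until time $\tau/(4k_1)$.

(iv) On a balanced group $C$ with gauge $s$ and stationary distribution $p$, the limit is $x_i^*=s_ic_C$, where $c_C=\sum_{j\in C}p_js_jx_j(0)$. At every other node,
$$x_i^*=\mathbb E_i[\sigma_{H_{\mathcal B}}\,x^*_{X_{H_{\mathcal B}}};\ H_{\mathcal B}<\infty].\tag{14}$$
The edge states converge to $E_s^\top x^*$.

*Proof:* **(i)** Take $k_1=1$, and let $L$ be the restriction of $L_s$ to the complexification of $\mathcal Z$. The first inequality in (5) extends to this space, by applying it to $\operatorname{Re}(e^{\mathrm i\theta}z)$ for all $\theta$. For $v=(L-\mathrm i\omega I)z$, Lemmata 2 and 3 give
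$$\|z\|\le3\tau(\|v\|+|\omega|\,\|z\|)\le3\tau(1+3N)\|v\|\le12N\tau\|v\|.$$
Using Lemma 3 once more, we obtain
$$\|(L-\mathrm i\omega I)z\|\ge\mu(\omega)\|z\|,\qquad\mu(\omega):=\frac{\max\{1,4\tau|\omega|\}}{12N\tau}.\tag{15}$$
Applied to an eigenvector, (15) shows that every eigenvalue $\zeta$ of $L$ satisfies $\operatorname{Re}\zeta\ge\mu(\operatorname{Im}\zeta)$.

The spectrum of $L$ thus lies to the right of the curve $\zeta(\omega)=\mu(\omega)/2+\mathrm i\omega$. On this curve, $\|(\zeta I-L)^{-1}\|\le2/\mu(\omega)$ and $|\zeta'(\omega)|\le1.01$. For $t>0$, Cauchy's formula expresses $e^{-tL}$ as $(2\pi\mathrm i)^{-1}$ times the integral of $e^{-t\zeta}(\zeta I-L)^{-1}$ along the curve. With $u=t/(24N\tau)$ and $y=4\tau|\omega|$, this yields
$$\|e^{-tL}\|\le\frac{6.06N}{\pi}\int_0^\infty\frac{e^{-u\max\{1,y\}}}{\max\{1,y\}}\,dy\le2N\Big(1+\frac1u\Big)e^{-u}.$$
This proves (11) for $u\ge1$. For $u\le1$, (11) follows from (1). Finally, (12) follows from (3), (11), the bound $\|E_s^\top\|\le2$, and the second inequality in (5).

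**(ii)** We have just shown that $\lambda\ge\mu(0)$, and the upper bound is in Lemma 4. A directed path has $\lambda=1$ and $\tau=N-1$. A directed cycle with exactly one negative edge has $\tau=N$ and $\lambda=1-\cos(\pi/N)\le5/(N\tau)$.

**(iii)** This is the second claim of Lemma 4.

**(iv)** In gauge coordinates, a balanced group evolves by an irreducible Markov semigroup, which gives $c_C$. Since $L_sx^*=0$ and $L_{\mathcal R}$ is nonsingular, the values on $\mathcal B$ determine those on $\mathcal R$. Conditioning on the first jump shows that the right side of (14) solves the same equations. ∎

**Remark 1.** Theorem 1 contains [4, Theorem 3]. For any positive definite $Q$, (12) shows that
$$V(\bar e)=\frac12\int_0^\infty(e^{-tL_{e_s}}\bar e)^\top Q\,(e^{-tL_{e_s}}\bar e)\,dt$$
is a positive definite quadratic form on the error space, with $\dot V=-\frac12k_1\bar e^\top Q\bar e$. Item (iv) recovers the known limit behaviors [1]–[4]:

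- If there is no balanced group, then $x^*=0$, which is trivial consensus.
- In all cases, $|x_i^*|\le\max_C|c_C|$, which gives interval bipartite consensus or bipartite containment.
- If $\mathcal G_s$ is SB and its gauge $s$ is used for all groups, then each $s_ix_i^*$ is a convex combination of the $c_C$. With one leader group, this is bipartite consensus.

By Lemma 7, a cooperative $(\beta,2)$-ladder with its root has $N=2\beta+2$ and $\lambda\le2^{1-N/2}$. So no polynomial bound holds for all sign patterns. The next theorem shows that such patterns are exceptional on every topology.

**Theorem 2.** Fix any unweighted digraph with $N$ nodes and at least one edge, and draw its signs from the independent model. Then
$$\Pr(\tau>T)\le384N/T\qquad\text{for all }T>0.\tag{16}$$
Consequently, for $0<\delta<1$, with probability at least $1-\delta$ all solutions of (2) satisfy
$$\|\bar e(t)\|\le8N^2\exp\Big(-\frac{\delta k_1t}{10^4N^2}\Big)\|\bar e(0)\|.\tag{17}$$
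The order $N^{-2}$ of the rate is optimal: on the directed cycle with $N\ge3$ nodes, every sign pattern has $\lambda\le2\pi^2/N^2$.

*Proof:* Put $t=T/6$. Let $\gamma_j>0$ be the expected time spent at $j$ during $[0,t]$ by the walk started at $j$. From any other starting node, this expected time is at most $\gamma_j$. The numbers $\gamma_j$ do not depend on the signs. By Lemma 5, the random variable
$$S=\sum_{j:\ \Gamma_j>\gamma_j/2}\gamma_j$$
has mean at most $16N$. We show that $\hat\tau>T$ implies $S\ge T/24$. Then (16) follows from (4) and Markov's inequality.

Let $W$ be SB and leaky with $h(W)>T$, and put $q_j=\mathbb P_j(T_W>t)$ for its nodes. Splitting the time spent at $j$ at the instant $T_W$ gives $\gamma_j\le g_W(j,j)+(1-q_j)\gamma_j$. Hence $\Gamma_j\ge q_j\gamma_j$, and every node with $q_j>1/2$ contributes to $S$.

Let $i$ satisfy $\mathbb E_iT_W=h(W)$. By Lemma 1(ii) and the Markov property,
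$$\frac{3t}4\le\int_0^t\mathbb P_i(T_W>u+t)\,du=\sum_jq_j\int_0^t\mathbb P_i(X_u=j,\ T_W>u)\,du\le\frac t2+S.$$
In the last step, the nodes with $q_j\le1/2$ contribute at most $t/2$ in total, and each other node contributes at most $\gamma_j$. Thus $S\ge t/4=T/24$.

Taking $T=384N/\delta$ and using (12) gives (17), since $24\cdot384<10^4$.

On a directed cycle, the eigenvalues of $L_s$ are $1-\zeta$, where $\zeta^N$ equals the product of the signs. Hence $\lambda\le1-\cos(2\pi/N)\le2\pi^2/N^2$. ∎

Under digon sign symmetry, a digon can never be a negative cycle. This changes the answer.

**Theorem 3.** Let $\Lambda=\log_2N$, and draw the signs from the symmetric model.

(i) On any unweighted digraph with $N$ nodes and at least one edge, with probability at least $1-2^{-\sqrt\Lambda}$,
$$\log_2\tau\le\Lambda^2/4+14\Lambda^{3/2}.$$
On this event, all solutions of (2) satisfy
$$\|\bar e(t)\|\le8N^2e^{-k_1\alpha t}\|\bar e(0)\|,\qquad\alpha=2^{-\Lambda^2/4-20\Lambda^{3/2}}.$$

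(ii) For every sufficiently large $N$, there is an unweighted digraph with $N$ nodes and a directed spanning tree on which
$$\lambda\le2^{-\Lambda^2/4+O(\Lambda\log\Lambda)}$$
with probability tending to one as $N\to\infty$.

*Proof:* **(i)** Set
$$\eta=\frac1{4N^2},\quad r=\lceil\sqrt\Lambda\,\rceil,\quad b=\frac\Lambda2+\sqrt\Lambda,\quad t=2N^2\,2^{b^2},\quad T=Nt\eta^{-r}.$$
Since $\Lambda\ge1$ and $r\le2\sqrt\Lambda$, we have $\log_2T\le\Lambda^2/4+14\Lambda^{3/2}$. By (4) and (12), it suffices to prove that $\Pr(\hat\tau>T)\le2^{-\sqrt\Lambda}$.

*Step 1: one test subgraph per node.* Consider the edges that the walk from $k$ crosses by time $t$ with probability greater than $2\eta$. Let $W_k$ consist of these edges, their endpoints, and $k$. This subgraph does not depend on the signs. Let $n_k$ be its number of nodes and $\beta_k$ its cycle rank.

There are at most $N^2$ edges, so $\mathbb P_k(T_{W_k}\le t)\le2\eta N^2=1/2$. If $W_k$ is leaky, then $h(W_k)\ge t/2$, and Lemma 6 gives $\beta_k\log_2n_k\ge b^2$. By the inequality of arithmetic and geometric means, $\beta_k+\log_2n_k\ge2b$. It follows from (10) that
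$$S=\sum_{k:\ W_k\text{ is SB and leaky}}\frac1{n_k}$$
has mean at most $N2^{-2b}=2^{-2\sqrt\Lambda}$. By Markov's inequality, it remains to show that $\hat\tau>T$ implies $S\ge2^{-\sqrt\Lambda}$.

*Step 2: a slow subgraph contains many test subgraphs.* Let $W$ be SB and leaky, with $h(W)>T$. By Lemma 1(iii), some node $j$ has $g_W(j,j)>T/N$. Take $j$ as reference node.

For $0\le m\le r$, let $W^{(m)}$ be the subgraph of $W$ induced by the nodes with $\psi_k\le\eta^m$, and let $n^{(m)}$ be its number of nodes. All these subgraphs contain $j$. Hence some $m<r$ satisfies
$$n^{(m+1)}\ge N^{-1/r}n^{(m)}\ge2^{-\sqrt\Lambda}n^{(m)}.\tag{18}$$

When the walk leaves $W^{(m)}$, it either leaves $W$ or lands on a node with $\psi_k>\eta^m$. By the strong Markov property, the escape probabilities of $W^{(m)}$ are therefore at most $\eta^{-m}$ times those of $W$. This has two consequences.

First, a walk from a node of $W^{(m+1)}$ reaches $j$ without leaving $W^{(m)}$ with probability at least $1-\eta$. Second, Lemma 1(iv) gives
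$$g_{W^{(m)}}(j,j)\ge\eta^mg_W(j,j)\ge t/\eta,$$
so a walk from $j$ leaves $W^{(m)}$ by time $t$ with probability at most $\eta$.

Thus $\mathbb P_k(T_{W^{(m)}}\le t)\le2\eta$ for each node $k$ of $W^{(m+1)}$. By definition, $W_k$ is then a subgraph of $W^{(m)}$. So it is SB and leaky, and $n_k\le n^{(m)}$. By (18), $S\ge n^{(m+1)}/n^{(m)}\ge2^{-\sqrt\Lambda}$, as required.

**(ii)** Let
$$q=\lfloor\sqrt N\rfloor,\qquad\beta=\lfloor\Lambda/2-\log_2\Lambda\rfloor,\qquad\ell=\lfloor\sqrt N/\Lambda\rfloor.$$
Attach $q$ disjoint $(\beta,\ell)$-ladders to one root. For large $N$, this uses at most $N/2+\sqrt N+1\le N$ nodes. Let each remaining node listen only to the root. The resulting digraph has a directed spanning tree.

By (10), the ladders are SB independently, each with probability $2^{-\beta}\ge\Lambda/\sqrt N$. The probability that none is SB is at most $\exp(-q\Lambda/\sqrt N)$, which tends to zero. If one of them is SB, Lemma 7 gives
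$$\log_2(1/\lambda)\ge\beta\log_2\ell=\Lambda^2/4-O(\Lambda\log\Lambda).\qquad∎$$

## VI. Numerical Example

We illustrate the effect of a single sign on the $(10,2)$-ladder with its root, so that $N=22$. All values follow by direct calculation.

Suppose first that every edge is positive, and take node $0$ as reference. The ratios $y_m=\psi_{2m}/\psi_1$ satisfy $y_0=0$, $y_1=2$, and $y_{m+1}=4y_m-y_{m-1}$. This gives $y_9=81090$ and $y_{10}=302632$. The equation $3\psi_{20}=\psi_{19}+1$ at the last node then yields $1/\psi_1=716035$. Hence $\tau\ge716035$ and, as in Lemma 7, $\lambda\le1/716035$.

Now make the edge $(0,2)$ negative. Every SB subgraph omits an edge crossed by the closed walk $0,1,2,0$, and an excursion from node $0$ follows this route with probability $1/6$. From any node, the expected time to reach node $0$ or the root is at most $5/2$. So an excursion from node $0$, stopped at the root, lasts at most $7/2$ on average. Therefore $\tau\le5/2+6\cdot7/2<24$, and (13) guarantees $\lambda\ge1/6336$. One antagonistic edge thus increases the rate by a factor of more than $100$.

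## VII. Conclusion

We showed that the rate of edge-based synchronization on a fixed signed digraph is determined, up to sharp factors of order $N$, by the time that a random walk can spend in balanced subgraphs. The result allows arbitrary weights, signs, and leader groups. For uniformly random signs on the worst unweighted topology, the typical rate has order $N^{-2}$ when the signs are independent, and is $N^{-(1/4+o(1))\log_2N}$ when they are digon sign-symmetric. We have not optimized the numerical constants, the prefactors in (11) and (12), or the dependence on $\delta$ in (17). Biased signs and nonlinear couplings are left for future work.
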